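\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\mle}{\hat{\xi}_{\rm MLE}}

\begin{document}

\begin{center}
  \Large
  {\bf Realization of minimum variance unbiased estimators via
  penalized likelihoods with Hamilton--Jacobi equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\small

{\bf Abstract.}
Hirose and Mano showed that a penalty function solving a first-order
partial differential equation gives a plug-in estimator whose
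expectation agrees with that of the uniformly minimum variance
unbiased estimator (UMVUE) up to $o(n^{-1})$. For exponential families
of lattice or smooth type, we construct penalty functions for which the
two estimators are equal outside an event of exponentially small
probability. This holds for every $U$-estimable estimand, wherever its
gradient does not vanish, even if their equation has no solution. The
exponent is the Kullback--Leibler divergence to the nearest critical
point or to the boundary, and cannot be improved in general. In
generic smooth models, the bias is removed to all orders.
Logistic regression, a linear mixed-effects model, and the normal
location family serve as illustrations.

\smallskip

{\it Key Words.}
Bias reduction, Hamilton--Jacobi equation, information geometry,
large deviations, plug-in estimator, UMVUE

\smallskip

2020 {\it Mathematics Subject Classification Numbers.}
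Primary 62F12; Secondary 62B11, 62F10, 35F21

\normalsize

\section{Introduction}
\label{sect:intr}

Let $x_1,\ldots,x_n$ be independent observations from a density
$p(\cdot;\xi)$, where $\xi$ ranges over a connected open set
$\Xi\subset\R^d$, and let $l(\xi)=\sum_{i=1}^n\log p(x_i;\xi)$. We wish to
estimate $f(\xi)$ for a given {\it estimand function} $f:\Xi\to\R$.
A non-random penalty $\tilde{l}$ determines a maximizer $\hat{\xi}$ of
$l+\tilde{l}$, and thereby a {\it plug-in estimator} $f(\hat{\xi})$. Such an
estimator stays in the range of $f$ and comes with a fitted model.
This paper studies how close it can be to an unbiased estimator, and in
particular to the uniformly minimum variance unbiased estimator (UMVUE).

Firth \cite{Fir93} found that the logarithm of the Jeffreys prior
removes the $O(n^{-1})$ bias for the canonical parameter of an
exponential family; Kosmidis and Firth \cite{KF09} determined the
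generalized linear models that admit such a penalty. Hirose and Mano
\cite{HM20} treated generic estimands. Their penalty is a solution of
\begin{equation}\label{pde}
  \langle\grad f,\grad\tilde{l}\rangle+\frac{1}{2}\Delta^{(-1)}f=0,
\end{equation}
in notation recalled in Section~\ref{subs:prel}. Their main result,
Theorem 2.6 of \cite{HM20}, states that $f(\hat{\xi})$ then coincides up to
$O(n^{-1})$ with the UMVUE $\delta_n$, provided that there is a complete
sufficient statistic. The coincidence established in their proof is
\begin{equation}\label{hm}
  \E_\xi[f(\hat{\xi})-\delta_n]=o(n^{-1}).
\end{equation}
They also suggested that further orders could be canceled one at a time,
but carried out only the first step.

To our knowledge, subsequent work on penalties and priors has remained at
this order. Sakai, Matsuda and Kubokawa \cite{SMK24} characterized the
priors whose posterior mean has bias $o(n^{-1})$. Yano \cite{Yan26}
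obtained bias $o(n^{-1})$ for smooth estimands in a framework of invariant
measures that contains the formulas of \cite{HM20}. Higher orders are
reached by explicit corrections \cite{FBCC96,HaM88}, which
subtract an estimated bias and may leave the range of $f$. As for the
UMVUE itself, Sharma \cite{Sha73} and, in general form, Portnoy
\cite{Por77} proved its first-order equivalence with the maximum likelihood
estimator in exponential families, and Chichagov \cite{Chi15} gave
higher-order expansions for one-parameter families.

We address two questions. 1) Can the UMVUE itself, as a random variable,
be obtained as a plug-in estimator? 2) In a generic model, how much of the
bias can a penalty remove, and is the solvability of \eqref{pde} needed?

Theorem~\ref{theo:main} answers the first question for exponential
families of lattice or smooth type. It replaces \eqref{hm} by
\[
  \Prob_\xi\{f(\hat{\xi})\neq\delta_n\}
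  +\E_\xi|f(\hat{\xi})-\delta_n|=O(e^{-nr})
  \quad\text{for all}\quad r<r_f(\xi),
\]
where the explicit exponent $r_f(\xi)$ is positive whenever
$\grad f(\xi)\neq0$. The penalty solves a Hamilton--Jacobi equation whose
limit is \eqref{pde}. Theorem~\ref{theo:all} answers the second question:
the bias can be made $O(n^{-k})$ for all $k$ simultaneously. Neither
theorem assumes that \eqref{pde} has a solution on $\Xi$. This matters,
because a solution may fail to exist even for an estimand without
critical points (Section~\ref{subs:norm}).

The paper is arranged as follows. Section~\ref{sect:exact} gives the
main theorem, the integration of the Hamilton--Jacobi equation, and a
lower bound. Section~\ref{sect:all} treats generic models and extends
Firth's method to all orders. Examples are in Section~\ref{sect:exam},
a discussion is in Section~\ref{sect:disc}, and the proofs are
in Appendix~\ref{appe}.

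\section{Geometry of coincidence with the UMVUE}
\label{sect:exact}

We fix notation in Section~\ref{subs:prel} and state the main theorem in
Section~\ref{subs:cond}. The partial differential equation behind it is
integrated in Section~\ref{subs:int}. Section~\ref{subs:crit} concerns
the optimality of the exponent.

\subsection{Preliminaries}
\label{subs:prel}

Put $\ell=\log p(x;\xi)$ and $\partial_i=\partial/\partial\xi^i$. The vector
of first derivatives of a function $w$ is written $\partial w$. For one
observation, the Fisher metric and the $(-1)$-connection are
\[
  g_{ij}=\E_\xi[\partial_i\ell\,\partial_j\ell],\qquad
  \Gamma^{(-1)}_{ij,k}
  =\E_\xi[(\partial_i\partial_j\ell+\partial_i\ell\,\partial_j\ell)\partial_k\ell].
\]
With $(g^{ij})$ the inverse of the matrix $g=(g_{ij})$, we set
\[
  V:=\grad f=\sum_{i,j}g^{ij}\partial_jf\,\partial_i,\qquad
  \Delta^{(-1)}f=\sum_{i,j}g^{ij}\partial_i\partial_jf
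  -\sum_{i,j,k,r}g^{ij}g^{kr}\Gamma^{(-1)}_{kr,i}\partial_jf.
\]
Thus \eqref{pde} reads $V\tilde{l}+\Delta^{(-1)}f/2=0$. The open set
\[
  \Xi_f:=\{\xi\in\Xi:\partial f(\xi)\neq0\}
\]
is the {\it regular set} of $f$; on it, $Vf=|\grad f|^2>0$.
The Kullback--Leibler divergence is
$D(\theta\|\xi)=\E_\theta\log\{p(x;\theta)/p(x;\xi)\}$.

In the theorems, a {\it penalty function} is a non-random function
$\tilde{l}_n:\Xi\to[-\infty,\infty)$ such that $e^{\tilde{l}_n}$ is a
non-zero $C^\infty$-function with compact support. It may depend on $n$,
but not on the true parameter. The penalized likelihood $l+\tilde{l}_n$
has a maximizer for every sample, and $\hat{\xi}_n$ denotes any measurable
choice. A {\it cutoff} for a compact set $L\subset\Xi$ is a function
$\rho\in C_c^\infty(\Xi)$ with $0\le\rho\le1$ and $\rho=1$ near $L$.
We say that a sequence of functions converges {\it smoothly} on an open
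set if, near each compact subset, its members are defined and $C^\infty$
for large $n$ and converge uniformly with all their derivatives.

In the rest of this section the model is an exponential family
\[
  p(x;\xi)=\exp\{\xi\cdot x-\psi(\xi)\}
\]
with respect to a $\sigma$-finite measure on
$\mathbb{G}=\mathbb{Z}^{d_0}\times\R^{d-d_0}$, $0\le d_0\le d$, and $\Xi$ is an
open convex subset of the natural parameter space. Let $\mu$ be the
product of the counting and Lebesgue measures on $\mathbb{G}$, and let
$\mathbb{T}=[-\pi,\pi]^{d_0}\times\R^{d-d_0}$. The characteristic function
$\varphi_\xi(y)=\E_\xi e^{\ii y\cdot x}$ is assumed to satisfy:
\begin{itemize}
\item[E1:] $|\varphi_\xi(y)|<1$ for all $\xi\in\Xi$ and
  $y\in\mathbb{T}\setminus\{0\}$;
\item[E2:] For each compact $L\subset\Xi$ there are $C,\gamma>0$ such that
  $|\varphi_\xi(y)|\le C(1+|y|)^{-\gamma}$ on $L\times\mathbb{T}$.
\end{itemize}
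Condition E2 is automatic for lattice families ($d_0=d$). Both conditions
hold, for example, for the Poisson and multinomial families, for the
normal family with known or unknown variance, and for the gamma scale
family. By E1, $g=(\partial_i\partial_j\psi)$ is positive definite, so the
expectation parameter $\eta=\partial\psi$ is a diffeomorphism of $\Xi$ onto
an open set. When the sample mean $\bar{x}$ lies in this set,
$\mle=\eta^{-1}(\bar{x})$. The event $\{\mle\in L\}$ means
$\{\bar{x}\in\eta(L)\}$.

The estimand is non-constant and {\it $U$-estimable}: for some $m$ and some
statistic $h=h(x_1,\ldots,x_m)$, we have $\E_\xi|h|<\infty$ and
$\E_\xi h=f(\xi)$ for all $\xi\in\Xi$. By the Lehmann--Scheff\'e theorem,
the UMVUE is $\delta_n=\E[h\mid\bar{x}]$ for $n\ge m$. Since $f$ is
real-analytic, $\Xi\setminus\Xi_f$ has Lebesgue measure zero.

For $\xi\in\Xi$, let $B(\xi,r)=\{\theta\in\Xi:D(\theta\|\xi)\le r\}$.
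The function $D(\cdot\|\xi)$ increases strictly along rays from $\xi$, so
$B(\xi,r)$ is compact for small $r$ and shrinks to $\xi$ as $r\to0$. Hence
\begin{equation}\label{radius}
  r_f(\xi):=\sup\{r>0:B(\xi,r)\text{ is a compact subset of }\Xi_f\},
  \quad \xi\in\Xi_f,
\end{equation}
lies in $(0,\infty]$. It is the divergence to the nearest critical point
of $f$ or to the boundary of the model, whichever is smaller.

\subsection{The condition for coincidence}
\label{subs:cond}

Even when $\bar{x}$ is discrete, the UMVUE is the restriction of a smooth
function on the model manifold. The following lemma uses the saddlepoint
method of Daniels \cite{Dan54} and is in the line of \cite{Por77,Chi15};
what we need beyond a pointwise expansion is the convergence of all
derivatives. The proof is in Appendix~\ref{appe:umvue}.

\begin{lemma}\label{lemm:umvue}
  There are real functions $F_n$ and $j_n$ such that
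  \[
    n(F_n-f)\to-\frac{1}{2}\Delta^{(-1)}f,\qquad j_n\to(\det g)^{-1/2}
  \]
  smoothly on $\Xi$, and such that for each compact $L\subset\Xi$ and all
  large $n$:
  \begin{itemize}
  \item[$(i)$] $\delta_n=F_n(\mle)$ almost surely on $\{\mle\in L\}$;
  \item[$(ii)$] Under each $\Prob_\xi$, the sum $n\bar{x}$ has a continuous
    $\mu$-density, whose value at a point $n\eta(\theta)\in\mathbb{G}$ with
    $\theta\in L$ is $(2\pi n)^{-d/2}j_n(\theta)e^{-nD(\theta\|\xi)}$.
  \end{itemize}
\end{lemma}

The next lemma locates the global maximizers of the penalized likelihood.
It is also proved in Appendix~\ref{appe:umvue}.

\begin{lemma}\label{lemm:loc}
  Let $\rho$ be a cutoff for a compact set $L$, let $w_n$ converge smoothly
  on $\Xi$, and put $\tilde{l}_n=w_n+\log\rho$. There is a constant $C$ such
  that, for all large $n$, every maximizer satisfies
  \begin{equation}\label{score}
    \bar{x}=\eta(\hat{\xi}_n)-n^{-1}\partial w_n(\hat{\xi}_n),\qquad
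    |\hat{\xi}_n-\mle|\le C/n
  \end{equation}
  on $\{\mle\in L\}$.
\end{lemma}

Equation \eqref{score} expresses the data in terms of the estimate. Let us
define the Hamiltonian
\begin{equation}\label{ham}
  H_n(\xi,v):=n\left\{f(\xi)-(F_n\circ\eta^{-1})\bigl(\eta(\xi)-v/n\bigr)\right\},
  \quad (\xi,v)\in\Xi\times\R^d.
\end{equation}
In the setting of Lemma~\ref{lemm:loc}, the two lemmas give the identity
\begin{equation}\label{ident}
  n\{f(\hat{\xi}_n)-\delta_n\}=H_n(\hat{\xi}_n,\partial w_n(\hat{\xi}_n))
  \quad\text{a.s. on}\quad\{\mle\in L\}.
\end{equation}
The plug-in estimator therefore equals the UMVUE wherever the penalty
solves the Hamilton--Jacobi equation
\begin{equation}\label{hj}
  H_n(\xi,\partial w_n(\xi))=0.
\end{equation}
The derivative of $f\circ\eta^{-1}$ at $\eta(\xi)$ is $g^{-1}\partial f=V$.
By Taylor's formula and Lemma~\ref{lemm:umvue},
\begin{equation}\label{limit}
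  H_n(\xi,v)\to V(\xi)\cdot v+\frac{1}{2}\Delta^{(-1)}f(\xi)
  \quad\text{smoothly on}\quad\Xi\times\R^d.
\end{equation}
Thus the equation \eqref{pde} of Hirose and Mano is the limit of
\eqref{hj}. Solving \eqref{hj} itself leads to our main result, which is
proved in Appendix~\ref{appe:main}.

\begin{theorem}\label{theo:main}
  Consider an exponential family satisfying E1 and E2, and a non-constant
  $U$-estimable estimand $f$. There exist penalty functions $\tilde{l}_n$
  with the following properties.
  \begin{itemize}
  \item[$(i)$] There are increasing compact sets $K_n\subset\Xi_f$, whose
    interiors cover $\Xi_f$, such that $f(\hat{\xi}_n)=\delta_n$ almost
    surely on $\{\mle\in K_n\}$.
  \item[$(ii)$] Let $q=1$, or let $q>1$ be such that
    $\E_\theta|h|^q<\infty$ for all $\theta\in\Xi$. For every
    $\xi\in\Xi_f$ and every $r<r_f(\xi)$,
    \[
      \Prob_\xi\{f(\hat{\xi}_n)\neq\delta_n\}=O(e^{-nr}),\qquad
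      \E_\xi|f(\hat{\xi}_n)-\delta_n|^q=O(e^{-nr}).
    \]
  \item[$(iii)$] For each compact $L\subset\Xi$ and all large $n$,
    $|\hat{\xi}_n-\mle|\le n^{-1}\log n$ on $\{\mle\in L\}$.
  \end{itemize}
  If \eqref{pde} has a solution $\tilde{l}\in C^\infty(\Xi)$, the penalty
  functions can be chosen to satisfy also:
  \begin{itemize}
  \item[$(iv)$] $\tilde{l}_n\to\tilde{l}$ smoothly on $\Xi$, and
    $\{\E_\xi|f(\hat{\xi}_n)-\delta_n|^q\}^{1/q}=o(n^{-1})$ for $q$ as in
    $(ii)$ and every $\xi\in\Xi$, including the critical points of $f$.
  \end{itemize}
\end{theorem}

With $q=1$, assertion (ii) shows that the bias is $O(e^{-nr})$. With
$q=2$, it shows that the mean squared error differs from the minimum
variance of unbiased estimators by an exponentially small amount.
Assertion (iv) retains \eqref{hm} at critical points, with the absolute
value inside the expectation.

\begin{remark}\label{rema:portnoy}
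  As Portnoy \cite{Por77} pointed out, a condition of lattice or smooth
  type is needed even for first-order equivalence. Take the one-parameter
  exponential family on $\{0,1,\sqrt{2}\}$ and $f(\xi)=\Prob_\xi\{x=0\}$.
  The complete sufficient statistic $\bar{x}$ determines the three counts,
  so $\delta_n$ is the relative frequency of $0$. The indicator of $0$ is
  not an affine function on the support, and hence
  $\sqrt{n}\{\delta_n-f(\mle)\}$ has a non-degenerate normal limit. Thus
  (ii) and (iii) cannot both hold under completeness alone. A
  statement about expectations, valid in generic models, is
  Theorem~\ref{theo:all}.
\end{remark}

\subsection{Integration of the Hamilton--Jacobi equation}
\label{subs:int}

The method of characteristics starts from a hypersurface that each
characteristic curve crosses once. The gradient flow of $f$ need not have
such a hypersurface, and its curves may leave a compact set and come back.
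We avoid this difficulty by adding a time variable. We solve an evolution
equation for a function $W_n(s,\xi)$, and restrict the solution to the
graph of the estimand:
\[
  w_n(\xi)=W_n(f(\xi),\xi).
\]
This works because $f$ increases strictly along its own gradient flow.
The proof of the resulting lemma is in Appendix~\ref{appe:hj}.

\begin{lemma}\label{lemm:hj}
  Let $\Omega\subset\R^d$ be open, let $f,b\in C^\infty(\Omega)$, and let
  $V$ be a smooth vector field with $Vf>0$ on $\Omega$. Suppose that
  $H_n(\xi,v)\to V(\xi)\cdot v+b(\xi)$ smoothly on $\Omega\times\R^d$.
  For every compact $K\subset\Omega$ there are smooth functions $w_n$,
  supported in a fixed compact subset of $\Omega$ and converging smoothly,
  that satisfy \eqref{hj} on $K$ for all large $n$. If $b=0$, their limit
  is zero.
\end{lemma}

When $H_n$ equals its limit, the lemma says that $Vw+b=0$ can be solved on
$K$. This linear case is contained in Theorem 6.4.1 of Duistermaat and
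H\"ormander \cite{DH72}.

\subsection{Critical points and optimality of the exponent}
\label{subs:crit}

The critical points in \eqref{radius} are a real obstruction, and not only
for maximizers of penalized likelihoods. The next proposition is proved in
Appendix~\ref{appe:main}.

\begin{proposition}\label{prop:lower}
  In the setting of Theorem~\ref{theo:main}, let $\zeta$ be a critical point
  of $f$ with $\Delta^{(-1)}f(\zeta)\neq0$. Let $\check{\xi}_n$ be any
  $\Xi$-valued estimators such that $|\check{\xi}_n-\mle|=o(n^{-1/2})$,
  uniformly over the samples for which $\mle$ lies in a fixed neighborhood
  of $\zeta$. Then for every $\xi\in\Xi$ there is $c>0$ such that
  \[
    \Prob_\xi\{f(\check{\xi}_n)\neq\delta_n\}\ge c\,n^{-d/2}e^{-nD(\zeta\|\xi)}
    \quad\text{for all large }n.
  \]
\end{proposition}

If $r_f(\xi)=D(\zeta\|\xi)$ for such a point $\zeta$, the estimator of
Theorem~\ref{theo:main} therefore satisfies
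\[
  \lim_{n\to\infty}\frac{1}{n}\log\Prob_\xi\{f(\hat{\xi}_n)\neq\delta_n\}
  =-r_f(\xi),
\]
and no estimator with property (iii) has a better exponent.
Sections~\ref{subs:logi} and \ref{subs:norm} contain examples in which the
exponent is optimal among all plug-in estimators.

\section{Bias reduction to all orders}
\label{sect:all}

Section~\ref{subs:gene} deals with scalar estimands in generic models.
Section~\ref{subs:firth} returns to exponential families and treats the
whole canonical parameter.

\subsection{Generic model manifolds}
\label{subs:gene}

Here $f\in C^\infty(\Xi)$ need not be $U$-estimable, and the model is
subject only to the following regularity conditions:
\begin{itemize}
\item[R1:] The density $p(x;\xi)$ is positive, measurable in $x$, and
  $C^\infty$ in $\xi$; the parameter is identifiable; and $g$ is positive
  definite;
\item[R2:] $\sup_{\xi\in L}\E_\xi\sup_{\theta\in L}
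  |\partial^\alpha\log p(x;\theta)|^q<\infty$ for each compact
  $L\subset\Xi$, each multi-index $\alpha\neq0$, and each $q\ge1$.
\end{itemize}
They hold, for instance, for smoothly embedded curved exponential families
and for the Student location-scale families.

Expansions of the bias in powers of $n^{-1}$ are classical. The point of
the next lemma is the triangular way in which the penalty enters. Its case
$k=1$ corresponds to Lemmas 2.2 and 2.4 of \cite{HM20}. The proof is in
Appendix~\ref{appe:gene}.

\begin{lemma}\label{lemm:exps}
  Assume R1 and R2, and fix $k\ge1$. Let $\rho$ be a cutoff for a compact
  set $L$, let $\lambda_1,\ldots,\lambda_k\in C^\infty(\Xi)$, and put
  $\tilde{l}_n=\sum_{j=1}^kn^{1-j}\lambda_j+\log\rho$. Then
  \[
    \E_\xi f(\hat{\xi}_n)=f(\xi)+\sum_{j=1}^k
    \frac{V\lambda_j(\xi)+b_j(\xi)}{n^j}+O(n^{-k-1})
  \]
  uniformly in $\xi\in L$, where $b_j\in C^\infty(\Xi)$ does not depend on
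  $\lambda_j,\ldots,\lambda_k$, and $b_1=\Delta^{(-1)}f/2$.
\end{lemma}

Every order thus leads to an equation with the same characteristic curves
as \eqref{pde}. Lemma~\ref{lemm:hj} solves all of them on compact subsets
of $\Xi_f$, which gives the following theorem; see
Appendix~\ref{appe:gene}.

\begin{theorem}\label{theo:all}
  Assume R1 and R2, and let $f\in C^\infty(\Xi)$. There exist penalty
  functions $\tilde{l}_n$ such that
  \[
    \sup_{\xi\in K}|\E_\xi f(\hat{\xi}_n)-f(\xi)|=O(n^{-k})
  \]
  for every $k$ and every compact $K\subset\Xi_f$, and such that
  $n\E_\xi\{f(\hat{\xi}_n)-f(\xi)\}^2$ converges to the Cram\'er--Rao bound
  $|\grad f|^2$ locally uniformly on $\Xi$. If \eqref{pde} has a solution
  $\tilde{l}\in C^\infty(\Xi)$, we may require in addition that
  $\tilde{l}_n\to\tilde{l}$ smoothly and that the bias is $o(n^{-1})$
  locally uniformly on the whole of $\Xi$.
\end{theorem}

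In particular, whenever a UMVUE exists, the right-hand side of \eqref{hm}
can be replaced on $\Xi_f$ by $O(n^{-k})$ for every $k$.

\subsection{Flat model manifolds and extension of Firth's method}
\label{subs:firth}

Removing the bias of all components of $\hat{\xi}_n$ with one penalty is an
overdetermined problem \cite{HM20,KF09}, and each order brings a new
integrability condition. For the canonical parameter of an exponential
family, no order presents an obstruction.

\begin{proposition}\label{prop:firth}
  For an exponential family satisfying E1 and E2, there exist penalty
  functions $\tilde{l}_n$, converging smoothly to Firth's penalty
  $\frac{1}{2}\log\det g$, such that $\E_\xi\hat{\xi}_n-\xi=O(n^{-k})$ for
  every $k$, locally uniformly on $\Xi$.
\end{proposition}

The proof, in Appendix~\ref{appe:firth}, combines
Lemma~\ref{lemm:umvue} with two known ideas. Integration by parts makes
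the negative logarithmic derivative of the carrier density unbiased for
the canonical parameter \cite{Hud78}, and an estimator that is the gradient
of a convex function can be produced by a penalty (compare \cite{Gri11} for
normal means).

\section{Examples of estimands}
\label{sect:exam}

The first two examples revisit estimands studied in Section 4 of
\cite{HM20}. The third shows what can go wrong with \eqref{pde}.

\subsection{Logistic regression}
\label{subs:logi}

Let $y_i$, $i=0,\pm1,\pm2$, be independent binary responses with event
frequencies $\pi_i=e^{i\beta}/(1+e^{i\beta})$, and replicate this design $n$
times. The canonical statistic of a replicate,
$x=\sum_iiy_i\in\{-3,\ldots,3\}$, satisfies E1 and E2. The estimand
$f=\pi_1$ has the unbiased estimator $y_1$ and no critical point. Since
$D(\theta\|\beta)$ increases to $-\log\Prob_\beta\{x=\pm3\}$ as
$\theta\to\pm\infty$, we have
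\[
  r_f(\beta)=-\log\max(\Prob_\beta\{x=3\},\Prob_\beta\{x=-3\}).
\]
If $\bar{x}=3$ then $\delta_n=1$, and if $\bar{x}=-3$ then $\delta_n=0$.
Neither value is in the range of $f$; this conflict between unbiasedness
and range preservation is well known \cite{Hoe84}. Hence every plug-in
estimator differs from $\delta_n$ with probability at least
$e^{-nr_f(\beta)}$. Theorem~\ref{theo:main} attains this exponent, which is
that of the separation phenomenon.

\subsection{Linear mixed-effects models}
\label{subs:mix}

Let $y_{ij}=z_i+e_{ij}$ for $n$ areas of a common size $J\ge2$, with
independent $z_i\sim{\rm N}(0,\alpha)$ and $e_{ij}\sim{\rm N}(0,\sigma^2)$,
$\alpha>0$. Put $\tau^2=\sigma^2+J\alpha$. The shrinkage factor is
$f=\sigma^2/\tau^2$. The statistics
\[
  S_1=J\sum_i\bar{y}_i^2\sim\tau^2\chi^2_n,\qquad
  S_2=\sum_{i,j}(y_{ij}-\bar{y}_i)^2\sim\sigma^2\chi^2_{n(J-1)}
\]
are independent, and $\delta_n=(n-2)S_2/\{n(J-1)S_1\}$ for $n\ge3$. Here
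the exact penalty has a closed form and needs no cutoff. The penalty
$\kappa\log(\tau^2/\sigma^2)$, $0<\kappa<n/2$, gives
$\hat{\tau}^2=S_1/(n-2\kappa)$ and $\hat{\sigma}^2=S_2/\{n(J-1)+2\kappa\}$,
provided that these satisfy $\hat{\sigma}^2<\hat{\tau}^2$. With
\[
  \kappa=\frac{n(J-1)}{nJ-2},
\]
we obtain $\hat{\sigma}^2/\hat{\tau}^2=\delta_n$ whenever $\delta_n$ lies in
the range $(0,1)$ of $f$. The limit $\kappa=1-1/J$ is the value found in
Section 4.2 of \cite{HM20}.

\subsection{Normal location family}
\label{subs:norm}

Let $x\sim{\rm N}_d(\xi,I)$. Then $\Delta^{(-1)}$ is the Euclidean Laplacian
and $D(\theta\|\xi)=|\theta-\xi|^2/2$.

First, let $d=2$, $\xi=(a,b)$, and $f=e^b(1+2\cos a)$. This estimand has no
critical point, and $e^{x''}(e^{-1/2}+2\cos x')$ is unbiased for it, where
$x=(x',x'')$. Equation \eqref{pde} becomes
\[
  -2\sin a\,\partial_a\tilde{l}+(1+2\cos a)\,\partial_b\tilde{l}=-\frac{1}{2}.
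\]
Follow the characteristic curve $\dot{a}=-2\sin a$, $\dot{b}=1+2\cos a$ from
$(\pi-\epsilon,0)$. The coordinate $a$ decreases to $0$, while $b$ decreases
until $a=2\pi/3$ and then increases to infinity. The curve thus returns to
the segment $[0,\pi]\times\{0\}$ at a time $T_\epsilon$, and
$T_\epsilon\to\infty$ as $\epsilon\downarrow0$ because $a=\pi$ is a rest
point of the first equation. A solution would drop by $T_\epsilon/2$
between two points of this compact segment. Hence \eqref{pde} has no
$C^1$-solution on $\R^2$. In contrast, Theorem~\ref{theo:main} applies with
$r_f\equiv\infty$, and gives bias $O(e^{-nr})$ for every $r$ at every
parameter value.

Second, let $f=\frac{1}{2}\sum_ic_i(\xi^i)^2$, where all $c_i\neq0$ and
$c=\sum_ic_i>0$. Then $\delta_n=f(\bar{x})-c/(2n)$, and \eqref{pde} cannot
hold at the origin. Theorem~\ref{theo:main} applies with
$r_f(\xi)=|\xi|^2/2$, and this exponent is exact by
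Proposition~\ref{prop:lower}. If all $c_i>0$, then $\delta_n<0$ with
probability $e^{-n|\xi|^2/2+o(n)}$, so no plug-in estimator has a better
exponent.

A saddle point is different. Suppose that $c_d<0$, put
$\epsilon^2=c/(n|c_d|)$ with $\epsilon>0$, and allow the singular penalty
\[
  n\left\{\frac{(\xi^d)^2}{2}-\int_\epsilon^{|\xi^d|}\sqrt{s^2-\epsilon^2}\,ds\right\}
  \quad\text{if }|\xi^d|\ge\epsilon,\qquad-\infty\quad\text{otherwise}.
\]
Its maximizers satisfy $\hat{\xi}^i=\bar{x}^i$ for $i<d$ and
$(\hat{\xi}^d)^2=(\bar{x}^d)^2+\epsilon^2$. Therefore
$f(\hat{\xi})=\delta_n$ for every $n$ and every sample. Near the origin,
$\hat{\xi}-\mle$ is of exact order $n^{-1/2}$, so the assumption
$o(n^{-1/2})$ in Proposition~\ref{prop:lower} cannot be weakened to
$O(n^{-1/2})$.

\section{Discussion}
\label{sect:disc}

We return to the two questions of the Introduction. For the first, the
UMVUE in an exponential family of lattice or smooth type is a plug-in
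estimator, apart from a large deviation event. Equation \eqref{pde},
originally a condition on expectations, is the limit of a Hamilton--Jacobi
equation that expresses equality for each sample.

For the second, a penalty removes the bias to all orders on the regular set
of any smooth estimand. The global solvability of \eqref{pde} is not
needed, because it suffices to integrate on compact sets that grow with
$n$.

The results have limits. They concern independent replicates, and
Theorem~\ref{theo:all} uses derivatives and moments of all orders, whereas
finitely many suffice for \eqref{hm}. We have not quantified the growth of
$K_n$. Also, the Hamiltonian \eqref{ham} is built from the UMVUE, so
Theorem~\ref{theo:main} is not a shortcut for computing it; the penalty
of Theorem~\ref{theo:all} requires only $f$ and moments of log-likelihood
derivatives. Finally, we do not know whether singular penalties can cross
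the saddle points of a generic estimand, as they do in
Section~\ref{subs:norm}.

\appendix

\section{Proofs}
\label{appe}

We use the standard fact that smooth convergence is preserved by
composition, by the implicit and inverse function theorems, and by solving
ordinary differential equations over a bounded time interval. We fix
compact sets $C_k\subset\Xi_f$ and $L_k\subset\Xi$, $k\ge1$, with
$C_k\subset L_k$, such that each is contained in the interior of its
successor, $\bigcup_kC_k=\Xi_f$, and $\bigcup_kL_k=\Xi$. Let $\rho_k$ be a
cutoff for $L_k$.

\subsection{Section~\ref{subs:cond}: The UMVUE and the maximizer}
\label{appe:umvue}

\begin{proof}[Proof of Lemma~\ref{lemm:umvue}]
  Throughout, $\theta$ ranges over a compact neighborhood of $L$. Define
  \[
    c(\theta,y)=\varphi_\theta(y)e^{-\ii y\cdot\eta(\theta)},\qquad
    A(\theta,y)=\E_\theta\bigl[h\,e^{\ii y\cdot(x_1+\cdots+x_m-m\eta(\theta))}\bigr],
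  \]
  \[
    N_n(\theta)=\left(\frac{n}{2\pi}\right)^{d/2}\int_{\mathbb{T}}Ac^{n-m}dy,\qquad
    j_n(\theta)=\left(\frac{n}{2\pi}\right)^{d/2}\int_{\mathbb{T}}c^ndy,
  \]
  and $F_n=N_n/j_n$. By E2 the integrals converge absolutely for large $n$.
  They are real by the symmetry $y\mapsto-y$, and $j_n>0$ for large $n$ by
  the limit established below.

  The finite signed measure $S\mapsto\E_\theta[h1\{n\bar{x}\in S\}]$ on
  $\mathbb{G}$ has the integrable Fourier transform
  $Ac^{n-m}e^{\ii ny\cdot\eta(\theta)}$. By Fourier inversion it has a
  continuous $\mu$-density, which equals $(2\pi n)^{-d/2}N_n(\theta)$ at
  $n\eta(\theta)$ when this point is in $\mathbb{G}$. Replacing
  $\Prob_\theta$ by $\Prob_\xi$ multiplies the density at $s$ by the
  continuous factor $\exp\{(\xi-\theta)\cdot s-n\psi(\xi)+n\psi(\theta)\}$,
  which is $e^{-nD(\theta\|\xi)}$ at $s=n\eta(\theta)$. A continuous density
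  is unique. The case $h=1$ thus gives (ii), and the ratio of the two
  densities gives (i).

  It remains to prove the limits. The $\theta$-derivatives of order $k$ of
  $A$ and $c$ are $O((1+|y|)^k)$, because $\E_\theta|h|$ is finite on the
  open set $\Xi$. Those of $Ac^{n-m}$ and $c^n$ are therefore
  \[
    O\bigl(n^k(1+|y|)^k|c|^{n-m-k}\bigr).
  \]
  By E1, E2 and continuity, $|c|$ is bounded by a constant less than $1$ for
  $y$ outside any neighborhood of $0$. By E2, a fixed power of $|c|$ is
  integrable against $(1+|y|)^k$. Hence we may insert into both integrals a
  smooth function $\beta(y)$ with small support, equal to $1$ near $0$; the
  errors are exponentially small together with all their derivatives.

  If the support of $\beta$ is small enough, $\psi$ and $f$ extend
  holomorphically to the points $\theta+\ii y$ concerned, and there
  \[
    c=e^{\Phi},\qquad A=f(\theta+\ii y)c^m,\qquad
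    \Phi(\theta,y)=\psi(\theta+\ii y)-\psi(\theta)-\ii y\cdot\eta(\theta),
  \]
  with $\operatorname{Re}\Phi\le-c_0|y|^2$ for some $c_0>0$. After the
  substitution $y=n^{-1/2}z$, the modified $N_n(\theta)$ is
  $\mathcal{N}(\theta,n^{-1/2})$, where
  \[
    \mathcal{N}(\theta,\tau)=(2\pi)^{-d/2}\int_{\R^d}\beta(\tau z)
    f(\theta+\ii\tau z)\exp\{\tau^{-2}\Phi(\theta,\tau z)\}dz.
  \]
  Similarly, the modified $j_n(\theta)$ is $\mathcal{J}(\theta,n^{-1/2})$,
  defined with $1$ in place of $f$. Since
  \[
    \tau^{-2}\Phi(\theta,\tau z)=-\sum_{i,j}z^iz^j\int_0^1(1-u)\,
    \partial_i\partial_j\psi(\theta+\ii u\tau z)du,
  \]
  the integrands are smooth in $(\theta,\tau)$ for $|\tau|\le1$, including
  $\tau=0$, and each derivative is bounded by a polynomial in $|z|$ times
  $e^{-c_0|z|^2}$. So $\mathcal{N}$ and $\mathcal{J}$ are smooth, and they are
  even in $\tau$ by the substitution $z\mapsto-z$. We have
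  $\mathcal{J}(\theta,0)=(\det g)^{-1/2}$ and
  $\mathcal{N}(\theta,0)=f(\theta)\mathcal{J}(\theta,0)$. Consequently $j_n$
  has the stated limit, and $n(F_n-f)$ converges smoothly to the coefficient
  of $\tau^2$ in $\mathcal{N}/\mathcal{J}$. With $z\sim{\rm N}_d(0,g^{-1})$,
  this is the coefficient of $\tau^2$ in
  \[
    \E\Bigl[\Bigl(\ii\tau\sum_rz^r\partial_rf
    -\frac{\tau^2}{2}\sum_{i,j}z^iz^j\partial_i\partial_jf\Bigr)
    \Bigl(1-\frac{\ii\tau}{6}\sum_{i,j,k}z^iz^jz^k
    \partial_i\partial_j\partial_k\psi\Bigr)\Bigr],
  \]
  namely
  \[
    -\frac{1}{2}\sum_{i,j}g^{ij}\partial_i\partial_jf
    +\frac{1}{2}\sum_{i,j,k,r}g^{ij}g^{kr}
    \partial_i\partial_j\partial_k\psi\,\partial_rf.
  \]
  This equals $-\Delta^{(-1)}f/2$, as
  $\Gamma^{(-1)}_{ij,k}=\partial_i\partial_j\partial_k\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:loc}]
  Let $\theta=\mle\in L$. Then $l(\xi)-l(\theta)=-nD(\theta\|\xi)$. Comparing
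  the penalized likelihood at $\hat{\xi}_n\in\supp\rho$ and at $\theta$, and
  using $\rho\le1=\rho(\theta)$, we get
  \[
    nD(\theta\|\hat{\xi}_n)\le2\max_{\supp\rho}|w_n|=O(1).
  \]
  The divergence is continuous and positive off the diagonal, so
  $\hat{\xi}_n-\theta\to0$ uniformly. For large $n$ we thus have $\rho=1$ near
  $\hat{\xi}_n$, and stationarity gives the equation in \eqref{score}. It
  shows that $\eta(\hat{\xi}_n)-\eta(\theta)=O(1/n)$, and the inequality follows
  because $\eta^{-1}$ is Lipschitz on compact sets.
\end{proof}

\subsection{Section~\ref{subs:int}: Characteristic curves}
\label{appe:hj}

\begin{proof}[Proof of Lemma~\ref{lemm:hj}]
  Let $H$ be the limit of $H_n$. The function
  $\sigma\mapsto H(\xi,v-\sigma\partial f(\xi))$ has the non-zero slope $-Vf$
  and the root $G(\xi,v)=(V\cdot v+b)/Vf$. By the implicit function theorem,
  there are $G_n\to G$, smoothly on $\Omega\times\R^d$, with
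  \begin{equation}\label{root}
    H_n\bigl(\xi,v-G_n(\xi,v)\partial f(\xi)\bigr)=0.
  \end{equation}
  Choose $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $K$, and
  $T>\max_{\supp\chi}|f|$. Put $Q_n=\chi(\xi)G_n$ and $Q=\chi(\xi)G$,
  extended by zero to all $\xi\in\R^d$. Consider the Cauchy problem
  \begin{equation}\label{cauchy}
    \partial_sW_n+Q_n(\xi,\partial_\xi W_n)=0,\qquad W_n(0,\cdot)=0,
    \qquad |s|\le T,\ \xi\in\R^d.
  \end{equation}
  Its characteristic system is
  \[
    \dot{\xi}=\partial_vQ_n,\qquad\dot{v}=-\partial_\xi Q_n,\qquad
    \dot{z}=v\cdot\partial_vQ_n-Q_n,\qquad(\xi,v,z)|_{s=0}=(y,0,0).
  \]

  Consider first this system for $Q$, which is affine in $v$. The first
  equation does not involve $v$; it defines the flow $\xi(s,\cdot)$ of the
  compactly supported vector field $\chi V/Vf$. The other two equations are
  linear. Hence the solutions exist for $|s|\le T$, $v$ is bounded uniformly
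  in $y$, and each $\xi(s,\cdot)$ is a diffeomorphism of $\R^d$.

  For $y\notin\supp\chi$ the solution is constant, both for $Q$ and for
  $Q_n$. By compactness of $\supp\chi$ and continuous dependence, the
  solutions $(\xi_n,v_n,z_n)$ for $Q_n$ exist on $[-T,T]\times\R^d$ for large
  $n$, and converge uniformly with all derivatives to those for $Q$. For
  large $n$, the Jacobian matrix of $\xi_n(s,\cdot)\circ\xi(s,\cdot)^{-1}$ is
  everywhere within $1/2$ of the identity in operator norm. So
  $\xi_n(s,\cdot)$ is a diffeomorphism of $\R^d$, and the inverses converge
  smoothly. By the method of characteristics (Chapter II of \cite{CH62}),
  \[
    W_n(s,\xi_n(s,y)):=z_n(s,y)
  \]
  defines a solution of \eqref{cauchy}, with
  $\partial_\xi W_n(s,\xi_n(s,y))=v_n(s,y)$. The functions $W_n$ converge
  smoothly and vanish for $\xi\notin\supp\chi$.

  Set $w_n(\xi)=W_n(f(\xi),\xi)$ where $|f|<T$, and $w_n=0$ elsewhere. These
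  functions are smooth, are supported in $\supp\chi$, and converge smoothly.
  For $\xi\in K$ and $v=(\partial_\xi W_n)(f(\xi),\xi)$, the chain rule and
  \eqref{cauchy} give
  \[
    \partial w_n(\xi)=v-G_n(\xi,v)\partial f(\xi).
  \]
  Now \eqref{hj} follows from \eqref{root}. If $b=0$, the characteristics for
  $Q$ have $v=0$ and $z=0$, so $w_n\to0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{theo:main} and Proposition~\ref{prop:lower}}
\label{appe:main}

We need the Chernoff bound with a weight.

\begin{lemma}\label{lemm:chernoff}
  Suppose that $B=B(\xi,R)$ is compact and $0<r<R$. There are
  $\theta_1,\ldots,\theta_N\in\Xi$ such that, for every $n$ and every
  statistic $Y=Y(x_1,\ldots,x_n)\ge0$,
  \[
    \E_\xi[Y1\{\bar{x}\notin\eta(B)\}]\le e^{-nr}\sum_{j=1}^N\E_{\theta_j}Y.
  \]
\end{lemma}

\begin{proof}
  The affine function $a_\theta(t)=(\theta-\xi)\cdot t-\psi(\theta)+\psi(\xi)$
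  satisfies $a_\theta(\eta(\theta))=D(\theta\|\xi)$ and
  $a_\theta(\eta(\xi))=-D(\xi\|\theta)\le0$. By compactness, there are
  $\theta_1,\ldots,\theta_N$ with $\max_ja_{\theta_j}>r$ on the set
  $\{\eta(\theta):D(\theta\|\xi)=R\}$. This set contains the boundary of
  $\eta(B)$, since $\eta(B)$ is compact and $\eta$ is an open map. If
  $t\notin\eta(B)$, the segment from $\eta(\xi)$ to $t$ meets that boundary.
  Some $a_{\theta_j}$ exceeds $r$ at the meeting point and is non-positive at
  $\eta(\xi)$, so it exceeds $r$ at $t$. Thus
  \[
    1\{\bar{x}\notin\eta(B)\}\le e^{-nr}\sum_{j=1}^Ne^{na_{\theta_j}(\bar{x})},
  \]
  and $e^{na_\theta(\bar{x})}$ is the likelihood ratio of $\theta$ to $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
  Fix $k$. By \eqref{limit}, Lemma~\ref{lemm:hj} applies with $\Omega=\Xi_f$
  and $K=C_{k+1}$. After extension by zero, it gives functions $w_{k,n}$ that
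  converge smoothly on $\Xi$ as $n\to\infty$ and solve \eqref{hj} on
  $C_{k+1}$. If a solution $\tilde{l}$ of \eqref{pde} is given, we instead
  apply the lemma to $H_n(\xi,\partial\tilde{l}(\xi)+v)$, whose limit is
  $V\cdot v$, and add $\tilde{l}$ to the result. Then $w_{k,n}\to\tilde{l}$
  smoothly on $\Xi$.

  Consider the penalty function $w_{k,n}+\log\rho_k$. There is $n_k\ge m$
  such that the following hold for all $n\ge n_k$.
  \begin{itemize}
  \item[(a)] $|\hat{\xi}_n-\mle|\le n^{-1}\log n$ on $\{\mle\in L_k\}$. This
    follows from Lemma~\ref{lemm:loc}.
  \item[(b)] $f(\hat{\xi}_n)=\delta_n$ a.s. on $\{\mle\in C_k\}$. Indeed,
    $\hat{\xi}_n\in C_{k+1}$ on this event by (a), and \eqref{ident} applies.
  \item[(c)] $|f|\le n$ on $\supp\rho_k$.
  \item[(d)] If $\tilde{l}$ is given, the derivatives of $w_{k,n}-\tilde{l}$
    of orders $0,\ldots,k$ are bounded by $1/k$ on $L_k$, and
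    $n|f(\hat{\xi}_n)-\delta_n|\le1/k$ a.s. on $\{\mle\in L_k\}$. The latter
    follows from \eqref{ident}, since $H_n(\xi,\partial w_{k,n}(\xi))\to0$
    uniformly on $\supp\rho_k$ by \eqref{limit} and \eqref{pde}.
  \end{itemize}
  Take the $n_k$ strictly increasing, and define
  \[
    \tilde{l}_n=w_{k,n}+\log\rho_k,\quad K_n=C_k\qquad\text{for}\quad
    n_k\le n<n_{k+1}.
  \]
  For $n<n_1$, take $\tilde{l}_n=\log\rho_1$ and $K_n=\emptyset$. Assertions
  (i) and (iii) follow from (b) and (a).

  For (ii), let $0<r<r'<R<r_f(\xi)$ and $B=B(\xi,R)$. This is a compact
  subset of $\Xi_f$, so $B\subset K_n$ for large $n$. By (i) and
  Lemma~\ref{lemm:chernoff} with $Y=1$, the probability in (ii) is
  $O(e^{-nr'})$. Next take $Y=|f(\hat{\xi}_n)-\delta_n|^q$. By (c) and
  Jensen's inequality, $\E_\theta Y\le2^q(n^q+\E_\theta|h|^q)$ for every
  $\theta$. Hence
  \begin{equation}\label{tail}
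    \E_\xi[Y1\{\bar{x}\notin\eta(B)\}]=O(n^qe^{-nr'})=O(e^{-nr}),
  \end{equation}
  while $Y=0$ a.s. on $\{\bar{x}\in\eta(B)\}$.

  For (iv), the convergence of $\tilde{l}_n$ follows from (d). Given any
  $\xi\in\Xi$, choose $R>0$ such that $B=B(\xi,R)$ is compact. The bound
  \eqref{tail} remains valid for $0<r<r'<R$. For large $n$ we have
  $B\subset L_k$, so $Y\le(kn)^{-q}$ a.s. on $\{\bar{x}\in\eta(B)\}$ by (d).
  Since $k\to\infty$ with $n$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
  Consider the event that $n\bar{x}$ lies in the cube $n\eta(\zeta)+[0,1)^d$.
  On it, $\mle=\zeta+O(1/n)$ uniformly, and hence
  $nD(\mle\|\xi)=nD(\zeta\|\xi)+O(1)$. The intersection of the cube with
  $\mathbb{G}$ has $\mu$-measure $1$. By Lemma~\ref{lemm:umvue} (ii), the
  event has probability at least $c\,n^{-d/2}e^{-nD(\zeta\|\xi)}$. Since
  $\partial f(\zeta)=0$, on this event we have, uniformly and almost surely,
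  \[
    f(\check{\xi}_n)=f(\zeta)+o(n^{-1}),\qquad
    \delta_n=f(\zeta)-\frac{\Delta^{(-1)}f(\zeta)}{2n}+o(n^{-1}),
  \]
  the latter by Lemma~\ref{lemm:umvue}. The two values differ for large $n$.
\end{proof}

\subsection{Section~\ref{subs:gene}: Generic models}
\label{appe:gene}

\begin{proof}[Proof of Lemma~\ref{lemm:exps}]
  {\it Moments.} Let $P$ be a polynomial in the derivatives
  $\partial^\alpha\ell$, $\alpha\neq0$, and put $m_P(\xi)=\E_\xi P$. We have
  $\partial_i(Pp)=P_ip$, where $P_i=\partial_iP+P\partial_i\ell$ is a
  polynomial of the same kind. By R2, $\E_\xi|P_i|$ is locally bounded, so
  Fubini's theorem gives
  \[
    m_P(\xi+se_i)-m_P(\xi)=\int_0^sm_{P_i}(\xi+te_i)dt,
  \]
  where $e_i$ is the $i$-th unit vector. All $m_P$ are therefore locally
  Lipschitz, and then $C^\infty$ with $\partial_im_P=m_{P_i}$. In particular,
  the Bartlett identities hold.

  {\it Localization.} Call an event negligible if its probability is
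  $O(n^{-q})$ for every $q$, uniformly in $\xi\in L$. By the
  Marcinkiewicz--Zygmund and Markov inequalities, an average of independent
  copies of a variable with uniformly bounded moments of every order is
  within $n^{-1/3}$ of its mean, outside a negligible event. The statements
  in this step and the next hold outside negligible events, with non-random
  constants.

  Let $S=\supp\rho$. Since $\Xi$ is connected, any two points of $S$ are
  joined within a fixed compact set by a path whose length is at most a
  constant times their distance. By R2, the log-likelihood ratios between
  points of $S$ have uniformly bounded moments, $n^{-1}l$ is Lipschitz on
  $S$, and its derivatives of any fixed positive order are bounded on $S$.
  Fix $\epsilon_0>0$. The divergence $D(\xi\|\theta)$ is bounded away from
  zero for $\xi\in L$, $\theta\in S$, $|\theta-\xi|\ge\epsilon_0/2$. This
  follows from Pinsker's inequality, identifiability, and the continuity of
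  $\theta\mapsto p(\cdot;\theta)$ in $L^1$ (Scheff\'e's lemma). Comparison
  with a fine finite net of $S$ now yields $c>0$ such that
  \[
    l(\theta)-l(\xi)\le-cn\quad\text{for all }\theta\in S
    \text{ with }|\theta-\xi|\ge\epsilon_0.
  \]
  The penalty is bounded above on $S$ and below on $L$, so
  $|\hat{\xi}_n-\xi|<\epsilon_0$. If $\epsilon_0$ is small, then on this ball
  $\rho=1$ and the Hessian of $n^{-1}l$ is uniformly negative definite. As
  $n^{-1}\partial l(\xi)=O(n^{-1/3})$ and
  $n^{-1}\partial l(\hat{\xi}_n)=O(n^{-1})$, we obtain
  $\hat{\xi}_n-\xi=O(n^{-1/3})$.

  {\it Stochastic expansion.} Put $N=3k+2$. For $1\le|\alpha|\le N+1$, let
  $z_\alpha(\xi)=\E_\xi\partial^\alpha\ell$ and
  $U_\alpha=n^{-1}\partial^\alpha l(\xi)-z_\alpha(\xi)$. Define
  \[
    \Psi_i(\xi,u,\epsilon,v)=\sum_{|\alpha|\le N}
    \{z_{\alpha+e_i}(\xi)+u_{\alpha+e_i}\}\frac{v^\alpha}{\alpha!}
    +\sum_{j=1}^k\epsilon^j\partial_i\lambda_j(\xi+v).
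  \]
  At $(u,\epsilon,v)=0$ we have $\Psi=0$ and $\partial_v\Psi=-g$. So $\Psi=0$
  has a smooth local solution $v=\phi(\xi,u,\epsilon)$ with
  $\phi(\xi,0,0)=0$. Taylor's formula for the stationarity equation gives
  \[
    \Psi(\xi,U,n^{-1},\hat{\xi}_n-\xi)=O(n^{-(N+1)/3})=O(n^{-k-1}),
  \]
  and therefore $\hat{\xi}_n-\xi=\phi(\xi,U,n^{-1})+O(n^{-k-1})$.

  {\it Expectation.} Let $\Pi_\xi(u,\epsilon)$ be the Taylor polynomial of
  degree $2k+1$ of $f(\xi+\phi(\xi,u,\epsilon))$ at $(u,\epsilon)=0$. We have
  $\E_\xi|U|^{2k+2}=O(n^{-k-1})$. Negligible events contribute $O(n^{-k-1})$
  to the expectations, because $f(\hat{\xi}_n)$ is bounded and
  $\Pi_\xi(U,n^{-1})$ has a bounded second moment. Thus
  \[
    \E_\xi f(\hat{\xi}_n)=\E_\xi\Pi_\xi(U,n^{-1})+O(n^{-k-1}).
  \]
  Each moment of positive degree of the centered average $U$ is a polynomial
  in $n^{-1}$ without constant term, and its coefficients are smooth in $\xi$
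  by the first step. Hence $\E_\xi\Pi_\xi(U,n^{-1})$ is a polynomial in
  $n^{-1}$ with coefficients in $C^\infty(\Xi)$ and constant term $f(\xi)$.

  Let $b_j$ be its coefficient of $n^{-j}$ when $\lambda_j,\ldots,\lambda_k$
  are replaced by zero. Restoring these functions changes $\Psi$ by
  $\epsilon^j\{\partial\lambda_j(\xi+v)+O(\epsilon)\}$. It therefore changes
  $\phi$ by $\epsilon^j$ times a smooth function whose value at
  $(u,\epsilon)=0$ is $g^{-1}\partial\lambda_j$, and changes $f(\xi+\phi)$ by
  $\epsilon^j$ times a smooth function whose value there is $V\lambda_j$. The
  coefficient of $n^{-j}$ is thus $b_j+V\lambda_j$.

  The value of $b_1$ is the classical calculation of \cite{CS68}. Solving
  $\Psi=0$ to second order in $u$ at $\epsilon=0$ gives
  \[
    b_1=\frac{1}{2}\sum_{i,j}g^{ij}\partial_i\partial_jf
    +\sum_{i,j,r,s}g^{ij}g^{rs}\,\E_\xi\Bigl[\partial_i\partial_r\ell\,\partial_s\ell
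    +\frac{1}{2}\partial_i\partial_r\partial_s\ell\Bigr]\partial_jf,
  \]
  which is $\Delta^{(-1)}f/2$ by the third Bartlett identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:all}]
  Fix $k$, and use Lemma~\ref{lemm:exps} with $L=L_k$ and $\rho=\rho_k$. By
  the linear case of Lemma~\ref{lemm:hj}, we can choose
  $\lambda_1,\ldots,\lambda_k$ in turn so that $V\lambda_j+b_j=0$ on $C_k$.
  If $\tilde{l}$ is given, we take $\lambda_1=\tilde{l}$. The bias is then
  $O(n^{-k-1})$ uniformly on $C_k$, and, if $\tilde{l}$ is given, $O(n^{-2})$
  uniformly on $L_k$. Applying Lemma~\ref{lemm:exps} with this penalty to
  both $f$ and $f^2$, we find
  \[
    n\E_\xi\{f(\hat{\xi}_n)-f(\xi)\}^2\to
    \frac{1}{2}\Delta^{(-1)}(f^2)-f\Delta^{(-1)}f=|\grad f|^2
  \]
  uniformly on $L_k$, since the terms in $\lambda_1$ cancel.

  Choose strictly increasing $n_k$ such that, for $n\ge n_k$, the absolute
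  bias is at most $n^{-k}$ on $C_k$ and the last convergence holds within
  $1/k$ on $L_k$. If $\tilde{l}$ is given, require also that on $L_k$ the
  absolute bias is at most $1/(kn)$, and that the penalty is within $1/k$ of
  $\tilde{l}$ together with its derivatives up to order $k$. Using the $k$-th
  penalty for $n_k\le n<n_{k+1}$ proves all the assertions.
\end{proof}

\subsection{Section~\ref{subs:firth}: The canonical parameter}
\label{appe:firth}

\begin{proof}[Proof of Proposition~\ref{prop:firth}]
  Write $\theta=\eta^{-1}$ and $\psi^*(t)=\theta(t)\cdot t-\psi(\theta(t))$,
  so that $\partial\psi^*=\theta$. With $j_n$ from Lemma~\ref{lemm:umvue},
  which does not depend on the estimand, put
  $u_n=\psi^*-n^{-1}\log(j_n\circ\theta)$. By the implicit function theorem
  there are maps $t_n\to\eta$, smoothly on $\Xi$, with
  $\partial u_n(t_n(\zeta))=\zeta$. This equation shows that
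  $n\{\theta(t_n(\zeta))-\zeta\}$ converges smoothly. Define
  \begin{align*}
    w_n(\zeta)&=n\{\psi(\zeta)-\zeta\cdot t_n(\zeta)+u_n(t_n(\zeta))\}\\
    &=nD(\theta(t_n(\zeta))\|\zeta)-\log j_n(\theta(t_n(\zeta))).
  \end{align*}
  Since $D$ vanishes to second order on the diagonal,
  $w_n\to\frac{1}{2}\log\det g$ smoothly. Moreover
  $\partial w_n=n(\eta-t_n)$.

  Fix $k$ and use the penalty $w_n+\log\rho_{k+2}$. On $\{\mle\in L_{k+2}\}$,
  Lemma~\ref{lemm:loc} gives $\bar{x}=t_n(\hat{\xi}_n)$, and so
  $\hat{\xi}_n=\partial u_n(\bar{x})$. Let $\xi\in L_k$; the estimates below
  are uniform in $\xi$. Put
  \[
    I(t)=D(\theta(t)\|\xi)=\psi^*(t)-\xi\cdot t+\psi(\xi),\qquad
    \omega_n=(2\pi n)^{-d/2}(j_n\circ\theta)e^{-nI}.
  \]
  Then $\partial\omega_n=-n(\partial u_n-\xi)\omega_n$. Take a smooth function
  $\chi$ supported in $\eta(L_{k+2})$ and equal to $1$ near $\eta(L_{k+1})$.
  The event $\{\bar{x}\notin\eta(L_{k+1})\}$ is negligible and $\hat{\xi}_n$ is
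  bounded. By Lemma~\ref{lemm:umvue} (ii), up to an error smaller than every
  power of $n^{-1}$, the bias $\E_\xi\hat{\xi}_n-\xi$ equals
  \[
    -\frac{1}{n}\int_{\mathbb{G}}\{\partial(\chi\omega_n)\}(s/n)\,\mu(ds)
    =-n^{d-1}\sum_{\nu\in\mathbb{Z}^{d_0}\times\{0\}}
    \int_{\R^d}\partial(\chi\omega_n)(t)\,e^{-2\pi\ii n\nu\cdot t}dt,
  \]
  where we used the Poisson summation formula. The term $\nu=0$ vanishes.

  On $\supp\chi$ we have $|\partial I|^2\le CI$. A derivative of order $N$ of
  $e^{-nI}$ is a sum of terms $n^{a+a'}e^{-nI}$ multiplied by $a$ first
  derivatives and $a'$ higher derivatives of $I$, where $a+2a'\le N$. Each
  term is $O(n^{a+a'}I^{a/2}e^{-nI})=O(n^{N/2})$. Hence the derivatives of
  order $N$ of $\chi\omega_n$ are $O(n^{N/2})$. Integrating by parts $N$ times
  bounds the integral with index $\nu\neq0$ by $O(n^{(N+1)/2}(n|\nu|)^{-N})$.
  Taking $N$ large and summing over $\nu$, we see that the bias has norm at
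  most $n^{-k}$ on $L_k$ for all $n\ge n_k$, with $n_k$ suitably large and
  strictly increasing. Use the $k$-th penalty for $n_k\le n<n_{k+1}$. On each
  compact set it equals $w_n$ for large $n$, which completes the proof.
\end{proof}

\end{document}
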